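# Best possible bounds on the adjoint variable in infinite-horizon control, with and without random shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best possible a priori bound on the current-value adjoint variable in Weber's (2006) class of discounted problems, where running an input at its upper limit is unprofitable. We assume cooperative dynamics whose expansion rate is at most $L$, with $L$ above the discount rate $\rho$, and we allow random coefficients. If profits are at most $m$ and saturation loses at least $\delta$, a bound valid for all information structures exists if and only if $L<\rho(1+\delta/m)$. For $L>\rho(1+\delta/m)$ there is an explicit critical frequency of Poisson shocks, exponentially small in $1/\rho$. Below it we obtain the exact bound. Above it the normal-form maximum principle can fail in a problem with one state. Without shocks, the exact bound is approached by autonomous problems with two states.

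*JEL classification:* C60; C61

*Keywords:* Infinite-horizon optimal control; Adjoint variable; Sharp bounds; Regime shifts

## 1. Introduction

On an infinite horizon the maximum principle supplies no terminal condition for the adjoint variable, and it may hold only in abnormal form (Halkin, 1974). The usual remedy is to let discounting dominate the growth of state perturbations (see Aseev and Veliov, 2019). The stochastic maximum principle of Orrieri and Veverka (2017) likewise needs a discount rate that is large relative to the monotonicity constant of the system. For monotone deterministic problems, Aseev and Kryazhimskii (2004) obtain normality and positivity without such a requirement. Weber (2006) found a mechanism that gives an explicit bound at every discount rate. A high shadow price drives an input to its upper limit. If this loses at least $\delta$ per unit of time, while profits never exceed $m$ and can always be kept nonnegative, then it cannot last longer than $\rho^{-1}\ln(1+m/\delta)$. The shadow price therefore has only a limited time in which to grow. To our knowledge, neither the sharpness of the resulting bound nor its fate under uncertainty has been studied.

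We settle both questions for cooperative systems with expansion rate at most $L>\rho$, under Weber's hypotheses. Let the coefficients respond to shocks that arrive at Poisson rate $\theta$. We compute the smallest number $B(\theta)\le\infty$ that bounds an adjoint variable of every optimal pair, given the constants in the hypotheses (Propositions 2 and 3). There are three main consequences.

1. Without shocks, Weber's formula holds after one correction and with a dimension-free exponent. In that form it cannot be improved, even for autonomous problems with two states (Proposition 4).
2. If $L<\rho(1+\delta/m)$, a bound holds for every filtration. This threshold is exact for Brownian information and for sufficiently frequent shocks.
3. If $L>\rho(1+\delta/m)$, a bound holds exactly when $\theta$ is below an explicit frequency $\theta_c$. For $\theta>\theta_c$, a scalar problem with a single change of regime can have no normal-form adjoint variable at all.

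For $\rho=0.05$, $L=1$ and $m=\delta$, with time in years, $\theta_c\approx1.8\times10^{-6}$. Two shocks per million years are then enough to destroy the deterministic guarantee.

## 2. Statement of the problem

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. We consider the system

$$\dot x=v(t,x,u):=F(t,x)u+g(t,x),\qquad x(0)=x_0\in X\subset\mathbb R^n,\tag{1}$$

where $F=\operatorname{diag}(f_1,\dots,f_n)$ and $u\in U=\prod_i[\underline u_i,\bar u_i]$, with $0\le\underline u_i<\bar u_i$. The functions $F,g$ and the current profit $h(t,x,u)$ are progressively measurable in $(t,\omega)$; we suppress $\omega$. They are continuously differentiable in $(x,u)$ on $O\times U$, where $O\supset X$ is open and convex, and they are bounded together with these derivatives. Admissible controls are the progressively measurable processes with values in $U$. The problem is

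$$\text{(P):}\qquad\text{maximize}\quad V(u)=\mathbb E\int_0^\infty e^{-\rho t}h(t,x,u)\,dt.$$

Fix positive constants $\rho,\varepsilon,M,K,m,\delta$ and a constant $L>\rho$. The following hypotheses are to hold for all $(t,\omega)$ and all $(x,u)\in X\times U$.

**H1.** $X$ is compact and invariant under all admissible controls.

**H2.** $f_i\ge\varepsilon$ for all $i$.

**H3.** $0<\partial h/\partial x_i\le M$ for all $i$.

**H4.** $h$ is strictly concave in $u$, and $\partial h/\partial u_i\ge-K$ for all $i$.

**H5.** $h\le m$ and $\max_{u\in U}h\ge0$. If $u_i=\bar u_i$ for some $i$, then $h\le-\delta$.

**H6.** The matrix $A=\partial v/\partial x$ has nonnegative off-diagonal entries and column sums at most $L$.

For deterministic autonomous data, H1–H5 are Weber's hypotheses with the constants named. The sign condition in H6 says that the system is cooperative. It is void for $n=1$.

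We distinguish information structures by a number $\theta\in[0,\infty]$. For $\theta<\infty$, the filtration is the augmented filtration of a Poisson process of *shocks* with rate $\theta$, carrying independent marks uniform on $[0,1]$. Thus $\theta=0$ is the deterministic case. For $\theta=\infty$, the filtration is arbitrary in our upper bounds and Brownian in our lower bounds.

Put $\mathcal H=h+\langle\psi,v\rangle$. An *adjoint variable* for a pair $(x^*,u^*)$ is an adapted càdlàg process $\psi$ such that, along this pair,

$$\psi(t)+\int_0^t\Big(\frac{\partial\mathcal H}{\partial x}-\rho\psi\Big)ds\quad\text{is a local martingale},\tag{2}$$

$$\mathcal H(t,x^*,u^*,\psi)=\max_{u\in U}\mathcal H(t,x^*,u,\psi)\quad\text{for a.e. }(t,\omega).\tag{3}$$

Adjoint variables are therefore always in normal form. For $\theta=0$, condition (2) is the ordinary current-value adjoint equation. Throughout we write

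$$a=L-\rho,\qquad q=\rho\delta/m,\qquad\kappa=K/\varepsilon.\tag{4}$$

**Remark 1.** Weber does not state the sign condition in H6, but his positivity claim needs a condition of this kind. Take $\Lambda=2(1+\rho)$, $U=[0,1]^2$, $X=[0,1]\times[-\Lambda,1]$, and

$$\dot x_1=u_1-x_1,\qquad\dot x_2=u_2-x_2-\Lambda x_1,\qquad h=\Lambda+x_1+x_2-(\Lambda+3)\|u\|^2.$$

Then H1–H5 hold, and the only bounded solution of the adjoint equation is $(-1,1)/(1+\rho)$.

## 3. Auxiliary constructions

Under uncertainty a period of saturation need not have bounded length. Only its expected discounted remaining length is bounded. For a stopping time $\tau\ge t_0$ and $t\ge t_0$, let

$$I_t=\mathbb E\Big[\int_{t\wedge\tau}^\tau e^{-\rho(s-t)}ds\,\Big|\,\mathcal F_t\Big],\qquad G=\mathbb E\Big[\int_{t_0}^\tau e^{a(s-t_0)}ds\,\Big|\,\mathcal F_{t_0}\Big].\tag{5}$$

We take $I$ right-continuous, so its defining formula also holds at stopping times. Put $y_t=(\rho+q)I_t$. We call $\tau$ a *spell* from $t_0$ if $y_t\le1$ for all $t\ge t_0$. The spell is *strict* if it is a.s. finite and $y_t\le1-\alpha$ for a constant $\alpha>0$.

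For $\theta<q$, $s\in[0,\infty]$ and $T>0$, define

$$\begin{aligned}Y(s,T)&=\int_0^Te^{-(\rho+\theta)t}\,(\rho+q+\theta\mathbf 1_{t>s})\,dt,\\P(T)&=\int_0^Te^{(a-\theta)t}dt,\qquad Q(s,T)=\theta\int_0^T\mathbf 1_{t>s}\,e^{(a-\theta)t}dt.\end{aligned}\tag{6}$$

The function $Y$ increases strictly in $T$ to a limit above $1$. Hence $Y(s,T)=1$ has a unique root $T(s)$, which is continuous in $(s,q)$. With $1/0=\infty$, set

$$C(\theta)=\begin{cases}\displaystyle\max_{s\in[0,\infty]}\frac{P(T(s))}{\big(1-Q(s,T(s))\big)_+},&\theta<q,\\[3mm]\dfrac1{(q-a)_+},&q\le\theta\le\infty.\end{cases}\tag{7}$$

For $a\ge q$ and $0\le\theta\le q$, also put

$$\Xi(\theta)=\theta^\gamma(\rho+q+\theta)^{1-\gamma}-(a-\theta)^\gamma(q-\theta)^{1-\gamma}-\theta,\qquad\gamma=\frac{\rho+\theta}{L}.\tag{8}$$

If $a>q$, then $\Xi(0)<0<\Xi(q)$. In that case let $\theta_c\in(0,q)$ be the smallest root of $\Xi$.

**Proposition 1.**

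(i) *Every spell satisfies $G\le C(\theta)$.*

(ii) *The supremum of $G$ over strict spells from $0$ equals $C(\theta)$. For $\theta=\infty$ this holds in a Brownian filtration.*

(iii) *If $a<q$, then $C(\theta)$ is always finite. If $a=q$, it is finite exactly for $\theta<q$. If $a>q$, it is finite exactly for $\theta<\theta_c$, and for $\theta>\theta_c$ some strict spell from $0$ has $G=\infty$, again in a Brownian filtration when $\theta=\infty$.*

For arbitrary filtrations, (i) is a variant of Khas'minskii's (1959) lemma. Its threshold is the martingale counterpart of the sharp inclusion of the reverse Hölder class $RH_\infty$ in the classes $A_p$ (Dindoš and Wall, 2009). The new part of the proposition concerns $0<\theta<q$.

**Proof.** *Step 1: arbitrary filtrations.* Shift time so that $t_0=0$, and condition on the initial information. Since $\tau\wedge k$ is a spell whenever $\tau$ is, monotone convergence lets us assume that $\tau$ is bounded. Integrate the identity

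$$e^{as}=e^{-\rho s}+L\int_0^se^{at}e^{-\rho(s-t)}dt$$

over $s\in[0,\tau]$ and take expectations. This gives

$$G=I_0+L\,\mathbb E\int_0^\tau e^{at}I_t\,dt\le\frac{1+LG}{\rho+q}.$$

Hence $G\le1/(q-a)$ if $a<q$. This proves (i) for $\theta\ge q$.

*Step 2: the upper bound for $\theta<q$.* Suppose $C=C(\theta)<\infty$, and write $p=\rho+\theta$. We first claim that, for $T\in(0,\infty]$ and measurable $z$ with values in $[0,1]$,

$$y:=\int_0^Te^{-pt}(\rho+q+\theta z)\,dt\le1\quad\Longrightarrow\quad\Gamma:=\int_0^Te^{(a-\theta)t}(1+\theta Cz)\,dt\le Cy.\tag{9}$$

Because $\theta<q$, the premise forces $T<\infty$. The ratio of the second integrand to the first is $e^{Lt}(1+\theta Cz)/(\rho+q+\theta z)$. Let $z_0\in[0,1]$ maximize the fraction. Extend $z$ by the value $z_0$ beyond $T$ until $y$ reaches $1$. The ratio on the added interval is no smaller than at any earlier time, so $\Gamma/y$ does not decrease. We may therefore assume $y=1$.

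Choose $s\in[0,T]$ with $\int_0^Te^{-pt}(z-\mathbf 1_{t>s})\,dt=0$. Then $T=T(s)$, and

$$\int_0^Te^{(a-\theta)t}(z-\mathbf 1_{t>s})\,dt=\int_0^Te^{-pt}(e^{Lt}-e^{Ls})(z-\mathbf 1_{t>s})\,dt\le0.$$

Thus $\Gamma\le P(T)+CQ(s,T)\le C$ by (7), which proves (9).

For $\theta=0$ the spell is deterministic, and (9) gives (i) directly. For $\theta>0$, let $S_0=t_0$ and let $S_1<S_2<\cdots$ be the subsequent shocks. We show by induction on $k$ that, for all $j$,

$$\mathbb E\Big[\int_{S_j\wedge\tau}^{S_{j+k}\wedge\tau}e^{a(t-S_j)}dt\,\Big|\,\mathcal F_{S_j}\Big]\le Cy_{S_j}.\tag{10}$$

The case $k=0$ is trivial. We use the standard description of stopping times of a marked point process (Brémaud, 1981, Appendix A2): on $\{S_j<\tau\}$ there is an $\mathcal F_{S_j}$-measurable $T$ with $\tau\wedge S_{j+1}=(S_j+T)\wedge S_{j+1}$. The waiting time $S_{j+1}-S_j$ is exponential with rate $\theta$ and independent of $\mathcal F_{S_j}$.

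Let $z(t)\in[0,1]$ be the conditional mean of $y_{S_{j+1}}$ given $\mathcal F_{S_j}$ and $S_{j+1}-S_j=t$. Conditioning on the waiting time shows that $y_{S_j}$ is the number $y$ in (9). By the induction hypothesis, the left side of (10) with $k+1$ in place of $k$ is at most $\Gamma$. So (9) completes the induction. Taking $j=0$ and $k\to\infty$ proves (i).

*Step 3: extremal spells.* Let $\theta<q$, $s\in[0,\infty]$ and $0<T<T(s)$. Start a clock at zero, and apply the following rule.

- A shock at a clock reading up to $s$ ends the spell.
- A shock at a reading in $(s,T)$ resets the clock to zero.
- The spell ends when the clock reaches $T$.

This spell is a.s. finite. Before it ends, $y_t$ is a function $y(\cdot)$ of the clock reading, namely

$$y(t)=\int_t^Te^{-p(t'-t)}\big(\rho+q+\theta\,y(0)\mathbf 1_{t'>s}\big)\,dt'.$$

Since $Y(s,T)<1$, we have $y(0)<1$. Moreover $y'\le py-(\rho+q)<0$ wherever $y\le1$. So $y\le y(0)$, and the spell is strict. Summing over the number of resets gives

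$$G=P(T)\sum_{j\ge0}Q(s,T)^j.$$

Letting $T\uparrow T(s)$ proves (ii) for $\theta<q$. It also gives a strict spell with $G=\infty$ whenever $Q(s,T(s))>1$ for some $s$.

By ignoring shocks with large marks, one can reproduce at rate $\theta$ the spells just constructed for any smaller rate. We call this thinning. For $q\le\theta<\infty$, thin to rate $q$ and stop at the first remaining shock or at time $T$, whichever comes first. Then $y_t\le1-e^{-(\rho+q)T}$ and $G=\int_0^Te^{(a-q)t}dt$. Letting $T\to\infty$ proves (ii) in this case.

In a Brownian filtration, fix $q'>q$ and $\Delta>0$. Use successive Brownian increments over periods of length $\Delta$ as independent trials with success probability $1-e^{-q'\Delta}$. Stop at the end of the first successful period. Then $\tau$ has the law of $\Delta\lceil\xi/\Delta\rceil$, where $\xi$ is exponential with rate $q'$. Hence $G\ge1/(q'-a)_+$.

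Disregarding the trial in progress shows that the conditional law of $\tau-t$ on $\{t<\tau\}$ is dominated by that of $\xi+2\Delta$. Thus $I_t\le2\Delta+1/(\rho+q')$, and the spell is strict for small $\Delta$. Letting $q'\downarrow q$ proves (ii). If $a>q$, the choice $q'=a$ gives $G=\infty$.

*Step 4: the threshold.* For $a<q$, finiteness follows from Step 1 and (ii). Also $C(0)<\infty$ always. Let $a\ge q$ and $0<\theta<q$. We must decide whether $\max_sQ(s,T(s))<1$. Put

$$\nu=\frac{a-\theta}{p}=\frac1\gamma-1,\qquad\chi=\frac{\theta}{\rho+q+\theta},\qquad D=\theta^\gamma(\rho+q+\theta)^{1-\gamma}-\theta>0.$$

It suffices to consider $s\le T(s)$. With $E_1=e^{-ps}$ and $E_2=e^{-pT(s)}$, we have

$$(\rho+q+\theta)E_2=q-\theta+\theta E_1,\qquad Q=\frac{\theta}{a-\theta}\big(E_2^{-\nu}-E_1^{-\nu}\big),\qquad E_2\le E_1\le1.$$

Regard $Q$ as a function of $E_1\in(0,\infty)$. Its derivative has the sign of $E_2/E_1-\chi^\gamma$, and $E_2/E_1$ is decreasing in $E_1$. The maximum is attained at $E_1=(q-\theta)/D$, where $E_2<E_1$. Its value is

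$$Q^*=\frac{D^{1+\nu}}{(a-\theta)(q-\theta)^\nu}.\tag{11}$$

The numbers $Q^*-1$ and $\Xi(\theta)$ have the same sign. If $D\ge q-\theta$, the maximizer is feasible. If $D<q-\theta$, then $Q^*<1$, so the constrained maximum is below $1$ as well. In both cases $\max_sQ(s,T(s))-1$ has the sign of $\Xi(\theta)$.

If $a=q$, the weighted arithmetic–geometric mean inequality gives $D<(1-\gamma)L=q-\theta$. Hence $C(\theta)<\infty$ for all $\theta<q$.

If $a>q$, then $C$ is finite on $[0,\theta_c)$ and infinite at $\theta_c$. By thinning, (i) and (ii), it is infinite from there on. So $\Xi\ge0$ on $[\theta_c,q)$. Since $\Xi$ is real analytic on $(0,q)$ and not identically zero, it is positive at points arbitrarily close to $\theta_c$ on the right. Step 3 and thinning now give a strict spell with $G=\infty$ for every $\theta>\theta_c$. $\square$

**Remark 2.** Let $\rho\to0$ with $L$ and $m/\delta$ fixed. Formula (11) can be written as

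$$Q^*=\frac{\theta}{a-\theta}\Big(\frac{\rho+q+\theta}{q-\theta}\Big)^\nu\big(1-\chi^{1-\gamma}\big)^{1+\nu}.$$

Uniformly in $0<\theta\le\rho^4$, this equals $(1+o(1))(\theta/a)(1+m/\delta)^{a/\rho}$. Hence

$$\theta_c\sim(L-\rho)\,(1+m/\delta)^{1-L/\rho}.$$

## 4. A maximum principle

Define

$$B(\theta)=\kappa+(M+a\kappa)\,C(\theta).\tag{12}$$

The proof below combines Weber's saturation argument with finite-horizon approximation and the Cauchy-type formula of Aseev and Kryazhimskii (2004). Ekeland's principle allows us to work without exact solutions of the approximating problems.

**Proposition 2 (Maximum Principle).** *Assume H1–H6 and $C(\theta)<\infty$. Every optimal pair $(x^*,u^*)$ of (P) has an adjoint variable $\psi$ such that, for every $t\ge0$ and every $i$,*

$$0<\psi_i(t)\le B(\theta)\quad\text{a.s.}$$

**Proof.** *Step 1: approximation.* The admissible controls form a complete metric space under

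$$d(u,w)=\mathbb E\int_0^\infty e^{-\rho t}\|u-w\|_1\,dt.$$

The functional $V_k(u)=\mathbb E\int_0^ke^{-\rho t}h\,dt$ is bounded and, by Gronwall's lemma, continuous. The control $u^*$ maximizes it up to an error of at most $\eta_k^2:=2e^{-\rho k}\sup|h|/\rho$. Ekeland's (1974) principle gives a control $u_k$ with

$$d(u_k,u^*)\le\eta_k,\qquad V_k(u)\le V_k(u_k)+\eta_k\,d(u,u_k)\quad\text{for all }u.\tag{13}$$

Let $x_k$ be its trajectory, and let $\Phi_k(s,t)$ be the transition matrix of $A$ along $(x_k,u_k)$. By H6, for $s\ge t$ this matrix is nonnegative, has a positive diagonal, and has column sums at most $e^{L(s-t)}$.

For $t\le k$, let $\psi_k(t)$ be the càdlàg version of

$$\mathbb E\Big[\int_t^ke^{-\rho(s-t)}\Phi_k(s,t)'h_x\,ds\,\Big|\,\mathcal F_t\Big],$$

with $h_x$ evaluated along $(x_k,u_k)$. This process is nonnegative and bounded. For every stopping time $\tau\in[t,k]$, optional sampling gives

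$$\psi_k(t)=\mathbb E\Big[e^{-\rho(\tau-t)}\Phi_k(\tau,t)'\psi_k(\tau)+\int_t^\tau e^{-\rho(s-t)}\Phi_k(s,t)'h_x\,ds\,\Big|\,\mathcal F_t\Big].\tag{14}$$

By variation of constants and conditioning, the derivative of $V_k$ at $u_k$ in an admissible direction $w-u_k$ is

$$\mathbb E\int_0^ke^{-\rho t}\langle h_u+F\psi_k,\,w-u_k\rangle\,dt.$$

So (13) implies that, for a.e. $(t,\omega)$ with $t<k$,

$$\langle h_u+F\psi_k,\,w-u_k\rangle\le\eta_k\|w-u_k\|_1\quad\text{for all }w\in U.\tag{15}$$

Put $\kappa_k=(K+\eta_k)/\varepsilon$. By H2, H4 and (15), the inequality $\psi_{k,i}>\kappa_k$ forces $u_{k,i}=\bar u_i$. By H5 it then forces $h\le-\delta$.

*Step 2: high prices last for a spell.* Fix $t_0<k$ and let

$$\tau=\inf\{t\ge t_0:\ \max_i\psi_{k,i}(t)\le\kappa_k\}.$$

Then $\tau\le k$, and $\max_i\psi_{k,i}(\tau)\le\kappa_k$ by right-continuity. Also $h\le-\delta$ a.e. on $[t_0,\tau)$.

Let $\hat u(s,x)$ be the unique maximizer of $h(s,x,\cdot)$. Given $t\in[t_0,k)$ and an event in $\mathcal F_t$, modify $u_k$ on that event as follows. At time $s\ge t$ use $\hat u(s,x(s'))$, where $s'\le s$ is the latest point of a grid of mesh $\Delta$ starting at $t$. This control is admissible. By H5 it earns at least $-O(\Delta)$ per unit of time.

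Insert this control in (13) and let $\Delta\to0$. If $d_U$ is the $\ell^1$-diameter of $U$, we obtain

$$-\frac{\eta_kd_U}{\rho}\le\mathbb E\Big[\int_t^ke^{-\rho(s-t)}h(s,x_k,u_k)\,ds\,\Big|\,\mathcal F_t\Big]\le-\delta I_t+m\Big(\frac1\rho-I_t\Big).$$

Thus $I_t\le1/(\rho+q_k)$, where

$$\rho+q_k=\frac{\rho(m+\delta)}{m+\eta_kd_U},\qquad q_k\uparrow q.$$

So, for large $k$, $\tau$ is a spell with parameter $q_k$. Let $C_k$ be the constant (7) for that parameter. Then $C_k\to C(\theta)$. This is immediate for $\theta\ge q$, and for $\theta<q$ it follows from the continuity of $T(s)$ in $(s,q)$. Now (14) and Proposition 1(i) give

$$\psi_{k,i}(t_0)\le\mathbb E\Big[\kappa_ke^{a(\tau-t_0)}+M\int_{t_0}^\tau e^{a(s-t_0)}ds\,\Big|\,\mathcal F_{t_0}\Big]\le\kappa_k+(M+a\kappa_k)C_k.$$

The right side does not depend on $t_0$ and tends to $B(\theta)$.

*Step 3: passage to the limit.* Since $\sum_k\eta_k<\infty$, we have $u_k\to u^*$ a.e. Almost surely, $x_k\to x^*$ and $\Phi_k\to\Phi$ locally uniformly, where $\Phi$ is the transition matrix along $(x^*,u^*)$.

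Pass to a subsequence along which $\psi_k(j)$ converges weakly in $L^2(\mathcal F_j)$ for every integer $j$. By (14) with $\tau=j$, each $\psi_k(t)$ then converges weakly to some $\psi(t)$ with $0\le\psi_i(t)\le B(\theta)$. The same formula shows that

$$e^{-\rho t}\Phi(t,0)'\psi(t)+\int_0^te^{-\rho s}\Phi(s,0)'h_x\,ds$$

is a martingale. Take its càdlàg version. Integration by parts gives (2). The martingale property, H3 and the positive diagonal of $\Phi$ give $\psi_i(t)>0$.

Finally, take any admissible $w$ in (15) and integrate over $[0,j]\times\Omega$. For each $t$ the process $\psi_k(t)$ converges weakly, and all other factors converge boundedly a.e. Hence

$$\mathbb E\int_0^j\langle h_u+F\psi,\,w-u^*\rangle\,dt\le0.$$

As $w$ and $j$ are arbitrary and $\mathcal H$ is concave in $u$, this gives (3). $\square$

**Corollary 1.** *Assume H1–H6. In the deterministic case the bound of Proposition 2 is*

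$$B(0)=\frac{M}{L-\rho}\Big(\Big(1+\frac m\delta\Big)^{L/\rho-1}-1\Big)+\frac K\varepsilon\Big(1+\frac m\delta\Big)^{L/\rho-1}.\tag{16}$$

*If $L<\rho(1+\delta/m)$, then in every filtration the conclusion of Proposition 2 holds with*

$$B(\infty)=\frac{M+\rho\delta K/(m\varepsilon)}{\rho(1+\delta/m)-L}.$$

Indeed, for $\theta=0$ we have $Q=0$ and $T(s)=\rho^{-1}\ln(1+m/\delta)$. The second formula follows from (7) and (12).

**Remark 3.** Formula (16) is the formula in Weber's Corollary 1 with two changes. The constant $L$ replaces $n\bar f_x$, where $\bar f_x$ is his bound on $\|A\|$. The upper bound $M$ on $\partial h/\partial x_i$ replaces the minimum of these derivatives. We show below that the second change is necessary.

## 5. Examples

We now turn any strict spell into a control problem. The firm must run its input at the upper limit, at a loss, in order to stay at an unstable threshold until a better regime arrives. Waiting is worthwhile because the spell is strict. Meanwhile the shadow price compounds at the rate $L-\rho$.

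**Proposition 3.** *Let $\theta\in[0,\infty]$, with a Brownian filtration if $\theta=\infty$, and fix any constants as in Section 2.*

(i) *For every $B'<B(\theta)$ there is a problem with $n=1$, satisfying H1–H6, that has a unique optimal control and for which every adjoint variable satisfies $\psi(0)>B'$.*

(ii) *If $L>\rho(1+\delta/m)$ and $\theta>\theta_c$, there is such a problem whose unique optimal pair has no adjoint variable. Its value function has left derivative $+\infty$ at $x_0$.*

*In both cases $x_0$ is interior to $X$, $|\partial v/\partial x|\le L$, and the data switch once from one autonomous regime to another.*

**Proof.** Let $\tau$ be a strict spell from $0$, with $y_t\le1-\alpha$ and $\alpha\le1$. Regime $0$ prevails on $[0,\tau)$ and regime $1$ afterwards. Fix $0<\eta<\min\{m\alpha/5,\kappa/2\}$.

*Step 1: profits.* Let $U=[0,\bar u]$ with $\bar u=(m+\delta)/(K-\varepsilon\eta/2)$. Define a cost $c$ by

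$$c(0)=0,\qquad c'(u)=K-\varepsilon\eta(1-u/\bar u).$$

Then $c$ is strictly convex, $K-\varepsilon\eta\le c'\le K$, and $c(\bar u)=m+\delta$.

Choose $0<\mu<\min\{M,\rho(\kappa-\eta)\}$. Choose $\varphi\in C^1(\mathbb R)$ and numbers $0<r_0<\ell$, with $\ell>\varepsilon\bar u/L$, such that

$$\eta<\varphi<m,\qquad0<\varphi'\le\mu,\qquad\varphi(x)=m-\eta+\mu x\ \text{ on }[-r_0,0],\qquad\varphi(-\ell)\le2\eta.$$

Put $\zeta(x)=\frac\eta2\big(\tanh(2(M-\mu)x/\eta)-1\big)$, which takes values in $(-\eta,0)$. The profits in the two regimes are

$$h_1(x,u)=\varphi(x)-c(u),\qquad h_0(x,u)=h_1(x,u)+\zeta(x).\tag{17}$$

Both satisfy H3–H5. Moreover,

$$\frac{\partial h_0}{\partial x}(0,u)=M,\qquad h_0(0,\bar u)\ge-\delta-2\eta,\qquad h_0,h_1\le2\eta\ \text{ for }x\le-\ell.$$

*Step 2: a comparison function.* For $u^\circ\in(0,\bar u/2)$, put

$$b=\varepsilon u^\circ,\qquad r=b/a,\qquad\kappa^\circ=c'(u^\circ)/\varepsilon\in(\kappa-\eta,\kappa),\qquad\beta=\rho-\mu/\kappa^\circ\in(0,\rho).$$

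Define

$$w(x)=\begin{cases}\kappa^\circ x,&x\ge-r,\\[1mm]\dfrac{\kappa^\circ r}{\rho}\Big(a-L\,(|x|/r)^{\rho/L}\Big),&x\le-r,\end{cases}\qquad W(x)=\frac{h_1(0,u^\circ)}{\rho}+w(x).\tag{18}$$

The function $w$ is convex and continuously differentiable, with $0<w'\le\kappa^\circ$. For $x\le-r$ it satisfies $\rho w-Lxw'=\kappa^\circ b$.

Since $\rho<L$, we have $w(-\ell)\to0$ as $u^\circ\to0$. Fix $u^\circ$ so small that

$$c(u^\circ)\le\eta,\qquad r\le r_0,\qquad W(-\ell)>2\eta/\rho.$$

Then put

$$\lambda=\min\{w'(-\ell),\ \eta/(\rho\ell)\},\qquad N=\max\{\varepsilon,\ 2K/\lambda\}.$$

*Step 3: dynamics.* The velocities in the two regimes are

$$v_0=g_0(x)+N(u-\bar u),\qquad v_1=g_1(x)+\varepsilon(u-u^\circ),\tag{19}$$

where $g_0(x)-g_1(x)=b\tanh((L-\beta)x/b)$. We specify one of the two functions on each half-line.

- On $x\le0$, choose $g_0\in C^1$ with $g_0(x)=Lx$ on $[-\ell,0]$, $-\beta\le g_0'\le L$, and $g_0(x)\to+\infty$ as $x\to-\infty$.
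- On $x\ge0$, choose $g_1\in C^1$ with $g_1(0)=0$, $g_1'(0)=\beta$, $|g_1'|\le\beta$, and $g_1(x)\to-\infty$ as $x\to\infty$.

Both functions then belong to $C^1(\mathbb R)$ and have derivatives in $[-L,L]$. In addition,

$$g_1(x)\le\beta x\ \text{ for }x\ge-\ell,\qquad g_1(x)\le Lx+b\ \text{ on }[-\ell,0].$$

Choose $\ell_1>\ell$ so large that both velocities point inward at $\pm\ell_1$ for all $u$. With $X=[-\ell_1,\ell_1]$ and $x_0=0$, H1–H6 hold.

At $x=-\ell$ both velocities are at most $-L\ell+\varepsilon\bar u<0$. A trajectory that reaches $-\ell$ therefore stays at or below it, and its continuation payoff is at most $2\eta/\rho$.

*Step 4: regime 1.* We claim that

$$h_1+w'v_1\le\rho W\qquad(x\ge-\ell,\ u\in U),\tag{20}$$

with strict inequality when $u\ne u^\circ$. By strict convexity, $c(u)\ge c(u^\circ)+\varepsilon\kappa^\circ(u-u^\circ)$, strictly unless $u=u^\circ$. So it suffices to show that

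$$\varphi(x)-\varphi(0)+w'g_1-\rho w+\varepsilon(w'-\kappa^\circ)(u-u^\circ)\le0.$$

For $x\ge-r$, the left side is at most $(\mu+\kappa^\circ\beta-\rho\kappa^\circ)x=0$. For $-\ell\le x\le-r$, it is at most

$$w'(Lx+b)-\rho w+(\kappa^\circ-w')b=0.$$

This proves (20).

Integrate (20) until the trajectory reaches $-\ell$, and use $W(-\ell)>2\eta/\rho$. In regime 1, the payoff from any $x\in[-\ell,\ell_1]$ is then at most $W(x)$, path by path. From $x=0$, equality holds exactly for $u=u^\circ$ a.e.

*Step 5: the optimal control.* Let $u^*=\bar u$ before $\tau$ and $u^*=u^\circ$ afterwards. Its trajectory from $0$ is $x^*\equiv0$. Denote its payoff by $V^*$. At a stopping time $\sigma<\tau$, its continuation payoff is at least

$$(-\delta-2\eta)I_\sigma+(m-2\eta)\Big(\frac1\rho-I_\sigma\Big)\ge\frac{m\alpha-2\eta}{\rho}\ge\frac{3\eta}{\rho}.$$

Here we used $(m+\delta)/(\rho+q)=m/\rho$.

Now take any control $u$ and any initial state $\xi\in(-\ell,0]$. Let $\sigma$ be the earlier of $\tau$ and the first time at which $x=-\ell$. On $[0,\sigma]$ the state lies in $[-\ell,0]$, and

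$$|x(t)|=e^{Lt}|\xi|+N\int_0^te^{L(t-s)}(\bar u-u)\,ds.$$

We have $h_0(x,u)\le h_0(0,\bar u)+K(\bar u-u)$ there. Since $L>\rho$, the discounted gain over $(x^*,u^*)$ up to time $\sigma$ is at most

$$\frac KN\,e^{-\rho\sigma}|x(\sigma)|\le\frac\lambda2\,e^{-\rho\sigma}|x(\sigma)|.$$

The loss in continuation payoff at $\sigma$ is at least $\lambda|x(\sigma)|$. If $\sigma=\tau$, this follows from Step 4 and $w'\ge\lambda$ on $[-\ell,0]$. If $\sigma<\tau$, the loss is at least $3\eta/\rho-2\eta/\rho\ge\lambda\ell$. The payoff $V(\xi,u)$ therefore satisfies

$$V(\xi,u)\le V^*-\frac\lambda2\,\mathbb E\big[e^{-\rho\sigma}|x(\sigma)|\big].\tag{21}$$

For $\xi=0$, this shows that $u^*$ is optimal. Any optimal control must have $x(\sigma)=0$, so it equals $\bar u$ before $\tau$. By Step 4 it equals $u^\circ$ afterwards. Thus $u^*$ is unique up to null sets.

*Step 6: adjoint variables.* Let $\psi$ be an adjoint variable for $(x^*,u^*)$. Since $u^\circ$ is interior, (3) gives $\psi=\kappa^\circ$ a.e. after $\tau$. By right-continuity, $\psi(\tau)=\kappa^\circ$. Before $\tau$, condition (3) gives $N\psi\ge c'(\bar u)>0$.

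Before $\tau$ we also have $A=L$ and $h_x=M$. By (2), the process

$$e^{a(t\wedge\tau)}\psi(t\wedge\tau)+M\int_0^{t\wedge\tau}e^{as}ds$$

is a nonnegative local martingale, hence a supermartingale. Fatou's lemma gives

$$\psi(0)\ge\kappa^\circ+(M+a\kappa^\circ)\,G,\qquad\kappa^\circ>\kappa-\eta.\tag{22}$$

Part (i) follows by choosing first $\tau$, using Proposition 1(ii), and then $\eta$ small.

For (ii), take a strict spell with $G=\infty$ from Proposition 1(iii). Then (22) excludes every adjoint variable.

It remains to consider the value function. Let $\xi<0$ in (21). If $\sigma=\tau$, then $e^{-\rho\sigma}|x(\sigma)|\ge|\xi|e^{a\tau}$. If $\sigma<\tau$, then $e^{L\sigma}|\xi|\le\ell$, so $e^{-\rho\sigma}|x(\sigma)|\ge|\xi|(\ell/|\xi|)^{a/L}$. Hence

$$\frac{V^*-\sup_uV(\xi,u)}{|\xi|}\ge\frac\lambda2\,\mathbb E\min\big\{e^{a\tau},(\ell/|\xi|)^{a/L}\big\}\longrightarrow\infty\qquad(\xi\uparrow0),$$

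because $\mathbb Ee^{a\tau}=1+aG=\infty$. $\square$

When $a>q$, an exponential time with rate in $(q,a]$ is a strict spell with $G=\infty$. The failure in (ii) therefore already occurs when the environment is a two-state Markov chain with one absorbing state.

For $\theta=0$ the preceding example is not autonomous. We now replace its change of regime by a second state variable.

**Proposition 4.** *For every $B'<B(0)$ there is a deterministic autonomous problem with $n=2$, satisfying H1–H6, such that an optimal pair exists and every adjoint variable of every optimal pair satisfies $\psi_1(0)>B'$.*

**Proof.** Take the scalar problem of Proposition 3(i) with $\theta=0$ and a deterministic switching time $T>0$. For a positive integer $k$, let

$$\pi_k(x_2)=\Big(1+\exp\frac{k^2(1-e^{-\rho T})-x_2}{k}\Big)^{-1},\qquad\text{so that}\quad0<\pi_k'\le\frac1{4k}.$$

On $[-\ell_1,\ell_1]\times[-1,k^2+\varepsilon\bar u/\rho]$, with controls in $[0,\bar u]^2$ and initial state $(0,0)$, consider

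$$\begin{aligned}\dot x_1&=(1-\pi_k(x_2))\,v_0(x_1,u_1)+\pi_k(x_2)\,v_1(x_1,u_1),\\\dot x_2&=\rho(k^2-x_2)+\varepsilon u_2,\\h&=\varphi(x_1)+(1-\pi_k(x_2))\,\zeta(x_1)-c(u_1)-c(u_2).\end{aligned}$$

H1, H2, H4 and H5 are immediate. For large $k$, H3 holds because $\partial h/\partial x_2=-\pi_k'\zeta$ is positive and of order $1/k$. From (19) and $N\ge\varepsilon$ we get

$$v_1-v_0\ge\varepsilon(\bar u-2u^\circ)>0.$$

The only nonzero off-diagonal entry of $A$ is $\pi_k'(v_1-v_0)$, which is positive and of order $1/k$. So H6 also holds for large $k$. Optimal pairs exist by the standard existence theorem for control-affine systems with concave profits (Balder, 1983; see Weber, 2006, Remark 1).

Under every control, $x_2(t)-k^2(1-e^{-\rho t})$ lies in $[0,\varepsilon\bar u/\rho]$. Hence $\pi_k(x_2(t))\to\mathbf 1_{t>T}$ for $t\ne T$, uniformly over controls.

Suppose that, for infinitely many $k$, some optimal pair $(x^k,u^k)$ has an adjoint variable with $\psi_1^k(0)\le B'$. Since $\dot x_2$ does not depend on $x_1$, the component $\psi_1^k$ solves a scalar linear equation with uniformly bounded coefficients. After passing to a subsequence, one of two cases occurs.

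- The values $\psi_1^k(0)$ tend to $-\infty$. Then $\psi_1^k\to-\infty$ locally uniformly, and (3) gives $u_1^k\to u:=0$ a.e.
- The values $\psi_1^k(0)$ converge. By the Arzelà–Ascoli theorem, we may assume that $(x_1^k,\psi_1^k)\to(x,\psi)$ locally uniformly. By (3) and the strict convexity of $c$, the controls $u_1^k$ converge a.e. to some $u$. Dominated convergence shows that $(x,u,\psi)$ satisfies (1)–(3) for the scalar problem.

In either case, Gronwall's lemma, dominated convergence and $c(u_2^k)\ge0$ show that the upper limit of the payoffs of $u^k$ is at most the scalar payoff $V(u)$. The payoffs of the competing controls $(u^*,0)$ converge to $V^*$. So $u$ is optimal in the scalar problem, and $u=u^*$.

This excludes the first case. In the second case, $\psi$ is an adjoint variable for $u^*$ with $\psi(0)\le B'$, which contradicts the choice of the scalar problem. Every sufficiently large $k$ therefore gives the required example. $\square$

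**Remark 4.** In these examples we may let $M\to\infty$ with the other constants fixed, taking $k$ large each time. Then $\|A\|$ and the minimum of the derivatives $\partial h/\partial x_i$ remain bounded, while $\psi_1(0)$ becomes arbitrarily large. The estimate in Weber's Corollary 1 is therefore not valid as printed, even for cooperative systems. Formula (16) is its optimal replacement.

## 6. Discussion

For cooperative systems with $L>\rho$, the best bound that costly saturation gives on the adjoint variable is $B(\theta)$. In the deterministic case the exponential dependence on $1/\rho$ cannot be avoided, and neither term of (16) can be reduced.

Uncertainty changes the conclusion because news can keep an unprofitable period going. In the extremal spells of Section 3, an early shock is good news that ends the losses, and a late shock is bad news that restarts the wait. Long waits are then rare enough for waiting to be optimal, yet frequent enough to make the shadow price infinite. Under arbitrary information, the saturation hypothesis raises the admissible expansion rate from $\rho$ to $\rho(1+\delta/m)$, and no further.

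The results have several limits. Randomness enters through the coefficients of (1), and we have not treated a diffusion term in the state equation. Proposition 2 is a necessary condition and does not assert that optimal controls exist. The examples concern particular initial states, and their state spaces and input coefficients may be large; neither quantity appears in the bound. In the borderline cases, namely $\theta=\theta_c$, and $a=q$ with $\theta\ge q$, we have shown only that no bound in terms of the given constants exists. We have also not determined the best constant within the smaller class of autonomous deterministic problems with one state.
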